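# A Short Proof of the Approximation Theorem for Randomized Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized mixture models (MMs) are mixtures whose locations and scales are sampled instead of fitted. Their use rests on an approximation theorem of Nguyen, Wang, and McLachlan, which was proved via approximate identities, repeated use of l'Hôpital's rule, and a variance computation. We replace the first two steps by one observation: both limits in the theorem express the uniform continuity of an expectation on a compact set. The resulting proof needs no lemmas and no tail estimates. The integral representation in the theorem requires a bounded target. This hypothesis is tacit in the original proof, and we show that the statement is false without it. We also give a short proof of the Kullback-Leibler version of the theorem, under weaker assumptions.

**Keywords:** Functional approximation; Kullback-Leibler divergence; Mixture models; Random vector functional-link networks

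## 1 Introduction

A random vector functional-link (RVFL) network is a neural network whose hidden parameters are drawn at random. The approximation theory of such networks goes back to Igelnik and Pao [6], who wrote the target function as a limit of integrals and then estimated the integrals by sampling. Nguyen, Wang, and McLachlan [9] adapted this approach to mixture models (MMs; [7]). Their main result, [9, Thm. 3], extends the construction from the unit hypercube to arbitrary compact sets.

The proof in [9] has four steps. It quotes a convergence theorem for approximate identities (cf. [1, Ch. 20]). It checks the hypotheses of that theorem, including a tail condition, for product kernels. It passes to an average over the scales by repeated use of l'Hôpital's rule, for which it refers to [6]. Finally, it computes a variance.

Later treatments of RVFL approximation concern networks of ridge functions. Needell et al. [8] give a corrected proof of the ridge theorem of [6], Salanevich and Schavemaker [11] obtain uniform bounds for Lipschitz targets, and Darges [2] deduces a randomized approximation theorem from deterministic ones. These results do not supply the two limits over separate coordinate scales that are asserted in [9].

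In this article, we replace the first three steps of [9] by a single continuity argument. It rests on two observations.

- A kernel that is averaged over uniformly distributed scales is itself a dilation of one fixed distribution. The average therefore needs no separate treatment.
- In terms of the reciprocal scales, each limit is the value of a continuous function on a face of a closed cube. Existence and uniformity of the limits therefore come together.

The tools are classical. Moving the scale into the argument of the target is the textbook way to handle a dilated kernel (see [4, Thm. 8.14], and its use in [11]). Reading an approximation operator as an expectation is the method of [3, Sec. VII.1]. The variance step is that of [6] and [9], and we claim no novelty for it.

Let $\mathcal{C}(\mathbb{R}^d)$ be the class of continuous real functions on $\mathbb{R}^d$, and let $\mathcal{D}(\mathbb{R}^d)$ be the subclass of probability density functions (PDFs). Write $\mathbb{R}_+=(0,\infty)$, and let $|\mathbb{K}|$ be the Lebesgue measure of a set $\mathbb{K}$. Products and quotients of vectors are taken coordinatewise. Beyond elementary probability, the proof of the main theorem uses only the Fubini-Tonelli theorem, the bounded convergence theorem, and the fact that a continuous function on a compact set is bounded and uniformly continuous.

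Section 2 contains the theorem, its proof, and its Kullback-Leibler (KL) version. Section 3 treats unbounded targets. Section 4 concludes.

## 2 Main Results

Fix $\phi\in\mathcal{D}(\mathbb{R})$ and $f\in\mathcal{C}(\mathbb{R}^d)$. For $\boldsymbol{w}\in[0,\infty)^d$, put

$$h_{\boldsymbol{w}}(\boldsymbol{x})=\prod_{j=1}^d w_j\phi(w_jx_j)\qquad\text{and}\qquad g(\boldsymbol{x};\boldsymbol{w},\boldsymbol{y})=h_{\boldsymbol{w}}(\boldsymbol{x}-\boldsymbol{y})f(\boldsymbol{y}).$$

For $\omega\in\mathbb{R}_+$, $\Omega=[0,\omega]$, and compact $\mathbb{K}\subset\mathbb{R}^d$, define

$$\begin{aligned}
I_{\boldsymbol{w}}f(\boldsymbol{x})&=\int_{\mathbb{R}^d}g(\boldsymbol{x};\boldsymbol{w},\boldsymbol{y})\,d\boldsymbol{y},\\
J_\omega f(\boldsymbol{x})&=\omega^{-d}\int_{\mathbb{R}^d\times\Omega^d}g(\boldsymbol{x};\boldsymbol{w},\boldsymbol{y})\,d\boldsymbol{y}\,d\boldsymbol{w},\\
m_\omega(\boldsymbol{x})&=\omega^{-d}\int_{\mathbb{K}\times\Omega^d}g(\boldsymbol{x};\boldsymbol{w},\boldsymbol{y})\,d\boldsymbol{y}\,d\boldsymbol{w}.
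\end{aligned}$$

Let $\boldsymbol{Z}_n$ consist of $n$ independent and identically distributed (IID) copies $(\boldsymbol{W}_i,\boldsymbol{Y}_i)$ of a random pair $(\boldsymbol{W},\boldsymbol{Y})$. Given a real function $a$, the randomized MM is

$$f(\boldsymbol{x};\boldsymbol{Z}_n)=\frac1n\sum_{i=1}^nT_i(\boldsymbol{x}),\qquad T_i(\boldsymbol{x})=a(\boldsymbol{Y}_i)\,h_{\boldsymbol{W}_i}(\boldsymbol{x}-\boldsymbol{Y}_i).\tag{1}$$

The distance between possibly random functions $u$ and $v$ is given by $\rho_{\mathbb{X}}^2(u,v)=\mathbb{E}\int_{\mathbb{X}}(u-v)^2\,d\boldsymbol{x}$.

The following result is [9, Thm. 3], with two corrections to its statement. First, [9] writes $\phi\in\mathcal{D}(\mathbb{R}^d)$, although $\phi$ takes scalar arguments. Second, [9] omits the boundedness of $f$ in Part (a). Its proof needs this hypothesis in order to apply [9, Lem. 1], and Proposition 1 below shows that omitting it makes Part (a) false for every $\phi$.

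**Theorem 1.** *Let $\mathbb{X}\subset\mathbb{R}^d$ be compact, $f\in\mathcal{C}(\mathbb{R}^d)$, and $\phi\in\mathcal{D}(\mathbb{R})$.*

*(a) If $f$ is bounded, then*

$$f(\boldsymbol{x})=\lim_{w_1\to\infty}\cdots\lim_{w_d\to\infty}I_{\boldsymbol{w}}f(\boldsymbol{x})=\lim_{\omega\to\infty}J_\omega f(\boldsymbol{x}),\tag{2}$$

*where every limit exists and is uniform over $\boldsymbol{x}\in\mathbb{X}$.*

*(b) For each $\omega\in\mathbb{R}_+$ and each compact $\mathbb{K}\supset\mathbb{X}$, one can choose the distributions of $\boldsymbol{W}$ and $\boldsymbol{Y}$, and the function $a$, so that $\rho_{\mathbb{X}}(f(\cdot\,;\boldsymbol{Z}_n),m_\omega)\to0$ as $n\to\infty$.*

*Proof.* (a) Let $\boldsymbol{\xi}$ have IID coordinates with PDF $\phi$, and let $\boldsymbol{U}$ be uniform on $(0,1]^d$ and independent of $\boldsymbol{\xi}$. For $\boldsymbol{w}\in\mathbb{R}_+^d$, the vector $\boldsymbol{x}-\boldsymbol{\xi}/\boldsymbol{w}$ has PDF $\boldsymbol{y}\mapsto h_{\boldsymbol{w}}(\boldsymbol{x}-\boldsymbol{y})$. Since $\omega\boldsymbol{U}$ is uniform on $\Omega^d$, Fubini's theorem gives

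$$I_{\boldsymbol{w}}f(\boldsymbol{x})=\mathbb{E}f\Big(\boldsymbol{x}-\frac{\boldsymbol{\xi}}{\boldsymbol{w}}\Big),\qquad J_\omega f(\boldsymbol{x})=\mathbb{E}f\Big(\boldsymbol{x}-\frac{1}{\omega}\,\frac{\boldsymbol{\xi}}{\boldsymbol{U}}\Big).\tag{3}$$

For any random vector $\boldsymbol{V}\in\mathbb{R}^d$, the function

$$F(\boldsymbol{x},\boldsymbol{t})=\mathbb{E}f(\boldsymbol{x}-\boldsymbol{t}\boldsymbol{V})$$

is continuous by bounded convergence, and hence uniformly continuous on $\mathbb{X}\times[0,1]^d$. Thus, as any chosen coordinates of $\boldsymbol{t}$ tend to zero, $F$ converges uniformly over $\mathbb{X}$ to its value with those coordinates set to zero. Moreover, $F(\boldsymbol{x},\boldsymbol{0})=f(\boldsymbol{x})$. By (3), the iterated limit in (2) is the case $\boldsymbol{V}=\boldsymbol{\xi}$, $t_j=1/w_j$, and the last limit is the case $\boldsymbol{V}=\boldsymbol{\xi}/\boldsymbol{U}$, $t_j=1/\omega$.

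(b) If $|\mathbb{K}|=0$, then $m_\omega=0$ and $a=0$ suffices. Otherwise, take $(\boldsymbol{W},\boldsymbol{Y})$ to be uniform on $\Omega^d\times\mathbb{K}$, and take $a=|\mathbb{K}|f$. The terms $T_i(\boldsymbol{x})=|\mathbb{K}|\,g(\boldsymbol{x};\boldsymbol{W}_i,\boldsymbol{Y}_i)$ of (1) are then IID with mean $m_\omega(\boldsymbol{x})$. Since $g$ is continuous on the compact set $\mathbb{X}\times\Omega^d\times\mathbb{K}$, there is a constant $M$ with $|T_i|\le M$ on $\mathbb{X}$. By Tonelli's theorem,

$$\rho_{\mathbb{X}}^2\big(f(\cdot\,;\boldsymbol{Z}_n),m_\omega\big)=\frac1n\int_{\mathbb{X}}\operatorname{var}T_1(\boldsymbol{x})\,d\boldsymbol{x}\le\frac{|\mathbb{X}|M^2}{n}\to0.\qquad\square$$

The proof of Part (a) identifies the inner limits in (2). After $w_d,\dots,w_{k+1}$ have been sent to infinity, what remains is $F(\boldsymbol{x},(1/w_1,\dots,1/w_k,0,\dots,0))$, with $\boldsymbol{V}=\boldsymbol{\xi}$. It also shows that the limits may be taken in any order, or jointly. By comparison, [9, Lem. 2] treats only sequences along which all of the scales grow together. No symmetry, monotonicity, or moment condition on $\phi$ is used. For normal $\phi$, the coordinates of $\boldsymbol{\xi}/\boldsymbol{U}$ follow the slash distribution of [10].

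The proof of Part (b) also covers the other sampling schemes of [9]. Let $\boldsymbol{Y}$ be independent of the uniform vector $\boldsymbol{W}$, with any PDF $p$ on $\mathbb{K}$, and let $a$ be bounded and measurable with $ap=f$ on $\mathbb{K}$. The $T_i$ are again bounded and IID with mean $m_\omega$, so the last display still holds. This includes every $p$ that is bounded away from zero. For $f\ge0$ with $c=\int_{\mathbb{K}}f\,d\boldsymbol{y}>0$, it also includes the choice $p=f/c$ and $a=c$ of [9, Cor. 1].

### 2.1 Kullback-Leibler Divergence

For nonnegative functions $u$ and $v$, let $\mathrm{KL}_{\mathbb{X}}(u,v)=\int_{\mathbb{X}}u\log(u/v)\,d\boldsymbol{x}$. The integrand is taken to be $0$ where $u=0$, and $\infty$ where $u>0=v$.

The KL version of Part (b) is stated in [9, Cor. 2] for PDFs $f$ that are bounded away from zero on $\mathbb{K}$. It is derived there from an inequality of [12], which requires positive lower bounds on both arguments of the divergence. No lower bound is needed if one compares with the chi-squared divergence instead. This device is used for Gaussian smoothing in [5, Lem. 1 and Prop. 5].

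**Corollary 1.** *In Theorem 1(b), suppose that $f\ge0$ and $|\mathbb{K}|>0$. With the sampling scheme and the constant $M$ from its proof,*

$$0\le\mathbb{E}\,\mathrm{KL}_{\mathbb{X}}\big(f(\cdot\,;\boldsymbol{Z}_n),m_\omega\big)\le\frac{|\mathbb{X}|M}{n}.$$

*Proof.* Fix $\boldsymbol{x}\in\mathbb{X}$, and write $S=f(\boldsymbol{x};\boldsymbol{Z}_n)$ and $m=m_\omega(\boldsymbol{x})=\mathbb{E}S$. If $m=0$, then $S$ and the integrand vanish almost surely. If $m>0$, then the inequalities $1-1/s\le\log s\le s-1$ give

$$S-m\le S\log(S/m)\le S^2/m-S.$$

Take expectations and use $0\le T_1(\boldsymbol{x})\le M$ to obtain

$$0\le\mathbb{E}\big[S\log(S/m)\big]\le\frac{\operatorname{var}S}{m}\le\frac{\mathbb{E}[T_1(\boldsymbol{x})^2]}{nm}\le\frac Mn.$$

The integrand is at least $-M$, so we may integrate over $\mathbb{X}$ by Tonelli's theorem. $\square$

When $|\mathbb{K}|=0$, we also have $|\mathbb{X}|=0$, and the divergence is zero.

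## 3 Unbounded Target Functions

We first show that the boundedness of $f$ cannot be deleted from Theorem 1(a), nor replaced by the assumption that $f$ is a PDF. By Tonelli's theorem, the identities (3) hold in $[0,\infty]$ for every continuous $f\ge0$.

**Proposition 1.** *(a) If $f(\boldsymbol{y})=|y_1|$, then $J_\omega f(\boldsymbol{x})=\infty$ for all $\phi\in\mathcal{D}(\mathbb{R})$, $\omega\in\mathbb{R}_+$, and $\boldsymbol{x}\in\mathbb{R}^d$.*

*(b) If $d=2$ and $\phi$ is the standard normal PDF, then there is an $f\in\mathcal{D}(\mathbb{R}^2)$ such that $\lim_{w_2\to\infty}I_{\boldsymbol{w}}f(\boldsymbol{0})=\infty$ for every $w_1\in\mathbb{R}_+$.*

*Proof.* (a) We have $\mathbb{E}|\xi_1|>0$ and $\mathbb{E}(1/U_1)=\infty$. By (3) and independence,

$$J_\omega f(\boldsymbol{x})\ge\omega^{-1}\,\mathbb{E}|\xi_1|\;\mathbb{E}(1/U_1)-|x_1|=\infty.$$

(b) Let

$$f(\boldsymbol{y})=\pi^{-1}\exp\big(y_1^4-y_2^2\,e^{2y_1^4+2y_1^2}\big).$$

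Integration over $y_2$ yields $\pi^{-1/2}e^{-y_1^2}$, so $f\in\mathcal{D}(\mathbb{R}^2)$. By (3) and Fatou's lemma,

$$\liminf_{w_2\to\infty}I_{\boldsymbol{w}}f(\boldsymbol{0})\ge\mathbb{E}f(-\xi_1/w_1,0)=\pi^{-1}\,\mathbb{E}\exp(\xi_1^4/w_1^4)=\infty.\qquad\square$$

These examples do not harm the randomized MM itself, which depends on $f$ only through its values on $\mathbb{K}$. The next result joins the two parts of Theorem 1 and holds for every continuous target.

**Corollary 2.** *Let $f\in\mathcal{C}(\mathbb{R}^d)$ and $\phi\in\mathcal{D}(\mathbb{R})$, and let $\mathbb{X}$ be a nonempty compact subset of the interior of a compact set $\mathbb{K}$. Then $m_\omega\to f$ uniformly over $\mathbb{X}$ as $\omega\to\infty$. With the sampling scheme from the proof of Theorem 1(b),*

$$\lim_{\omega\to\infty}\lim_{n\to\infty}\rho_{\mathbb{X}}\big(f(\cdot\,;\boldsymbol{Z}_n),f\big)=0.$$

*Proof.* Let $r>0$ be the distance from $\mathbb{X}$ to the complement of $\mathbb{K}$. The continuous function $\chi(\boldsymbol{y})=\max\{0,1-\operatorname{dist}(\boldsymbol{y},\mathbb{X})/r\}$ equals one on $\mathbb{X}$ and zero outside $\mathbb{K}$. With $B=\max_{\mathbb{K}}|f|$, we have $|f\mathbf{1}_{\mathbb{K}}-f\chi|\le B(1-\chi)$ everywhere. Since $h_{\boldsymbol{w}}\ge0$, it follows that

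$$|m_\omega-J_\omega(f\chi)|\le B\,J_\omega(1-\chi).$$

Both $f\chi$ and $1-\chi$ are bounded and continuous. By Theorem 1(a), $J_\omega(f\chi)\to f$ and $J_\omega(1-\chi)\to0$ uniformly over $\mathbb{X}$, which proves the first claim. By Theorem 1(b) and the triangle inequality, the inner limit in the second claim equals $\rho_{\mathbb{X}}(m_\omega,f)$. This tends to zero by the first claim. $\square$

## 4 Conclusions

Both integral representations in the theorem of [9] have the form $\mathbb{E}f(\boldsymbol{x}-\boldsymbol{t}\boldsymbol{V})$, with $\boldsymbol{V}=\boldsymbol{\xi}$ in one case and $\boldsymbol{V}=\boldsymbol{\xi}/\boldsymbol{U}$ in the other. The continuity of this expectation does the work of the approximate identity theorem, the tail estimate, and l'Hôpital's rule. The sampling step remains the usual variance bound, which also yields the KL version without a lower bound on the target.

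The representation over all of $\mathbb{R}^d$ can fail for unbounded targets, even for PDFs. The randomized MMs nevertheless approximate every continuous function on a compact set, provided that their locations are sampled from a compact neighborhood of that set.
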